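# Transfers in Tree-Like Multi-Agent Games with Adversarial Rewards: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payments between self-interested learners on a tree are known to restore efficiency when mean rewards are fixed. We study what happens when rewards change arbitrarily, the payment rule cannot observe them, and only the players' regrets are known. Welfare is compared with the best fixed joint action in hindsight.

Consider any tree with $n\ge3$ players and bounded numbers of actions and children. For each $r\in(0,1]$, we construct a budget-balanced, memoryless rule with compulsory participation under which swap regret at most $rT$ per player implies welfare regret $O(nTr^{1/3})$, whatever the depth. This order is optimal among all rules with finite strategy sets, even with memory and subsidies.

For such finite rules, we also prove that worst-case welfare regret is linear in three situations: when only external regret is controlled, when two players use a memoryless budget-balanced rule, and when a budget-balanced rule lets players opt out in each round. Finally, under a continuous version of our rule, bandit exponential weights give individual regret $O(\sqrt T)$ and welfare regret $O(n\sqrt T)$.

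## 1 Introduction

When learning systems delegate work to one another, each decision affects a party that does not control it. The classical remedy is to let that party pay. Scheid et al. (2025) showed that the remedy works in a hierarchy of bandit learners. Each principal waits for her agents to learn, searches for the prices of their actions, and then learns in turn. The root of a tree of depth $D$ has regret $\tilde O(T^{1-1/(2D^2)})$, and welfare regret is sublinear.

This method needs prices that stay put. Yet costs and demand drift, and a main attraction of no-regret learning is that it requires no model of such changes. One would like an organization to inherit this protection from its members:

*If every player has small regret on an arbitrary reward sequence, can transfers ensure that society has small regret too?*

**Contributions and Techniques.** The answer depends on the notion of regret. In this summary, the numbers of actions and children are bounded, and the negative results concern rules with finite strategy sets that do not observe rewards.

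- **The optimal rate.** For $n\ge3$, our budget-balanced rule $\texttt{BALLOT}$, tuned to $r$, converts swap regret $rT$ into welfare regret $O(nTr^{1/3})$ (Theorem 2). No rule achieves a better order, on any tree (Theorem 3).
- **Explicit learners.** Under the continuous version of the rule, bandit exponential weights reach welfare regret $O(n\sqrt T)$. Each player who behaves otherwise costs $O(1)$ per round (Theorem 4).
- **Three obstructions.** External regret is insufficient under every rule (Theorem 5). Two players cannot succeed with a memoryless budget-balanced rule (Theorem 6). Participation in $\texttt{BALLOT}$ is compulsory, and budget balance is incompatible with a right to opt out in each round (Proposition 7).

In $\texttt{BALLOT}$, neighbors post lotteries over local actions and pay a third player for their disagreement. Add up what each player would gain by shifting slightly toward a common joint action. The sum bounds the welfare loss, up to a scale factor and a small error.

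For the converse, duality turns any welfare guarantee into Markov chains on the players' strategies. Averaging over their stationary laws removes all payments. What remains is a bound on how closely a jump process can stay near a point, and this yields the exponent $1/3$.

## 2 Related Works

The closest work is Scheid et al. (2025), whose tree and reward structure we keep. It extends the two-player online Coase theorem of Scheid et al. (2024). Liu and Ratliff (2025) obtain faster rates for one principal facing an agent who follows empirical means. In fixed games, Zhang et al. (2025) learn utilities and steer no-regret players with outside payments, while Kolumbus et al. (2024) and Liu et al. (2026) study payments among the players. Mean rewards are constant in all these works.

Bounding welfare from regret alone is the approach of Blum et al. (2008) and Roughgarden (2015). Lykouris et al. (2016) extend it to changing populations in smooth games. Camara et al. (2020) and Collina et al. (2023) allow adversarial states with a no-regret agent, but their objective is the principal's utility and she observes past states. Here the objective is the full hindsight welfare, rewards stay private, and we optimize over all rules. To our knowledge, neither the rate nor the separation between external and swap regret was known for this problem. Appendix A credits the tools we use.

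## 3 Setting

**Model.** A set $V$ of $n\ge2$ players forms a rooted tree. Each player $v$ has at most $d-1$ children, where $d\ge2$, and chooses actions in $\mathcal A=\{0,\dots,K-1\}$, where $K\ge2$. Her *scope* is $S_v=\{v\}\cup\mathrm{ch}(v)$. We write $N=K^d$.

**Reward.** In round $t\le T$, player $v$ has a mean reward function $\theta_t^v:\mathcal A^{S_v}\to[0,1]$. The welfare of a joint action $a$ is $W_t(a)=\sum_v\theta_t^v(a_{S_v})$. Nothing links the rewards of different rounds.

**Transfer Rules.** A rule gives each player a strategy set $\Sigma_v$. In each round it announces a *stage game*, which maps a strategy profile $\sigma$ to a law for the joint action $A$ and bounded net receipts $(\tau^v)_{v\in V}$. Utilities are
$$u_t^v(\sigma)=\mathbb E_\sigma\big[\theta_t^v(A_{S_v})+\tau^v\big].$$
The stage game may depend on past strategies, actions and payments, and on the rule's own randomness. The rule never observes rewards.

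A rule is *finite* if every $\Sigma_v$ is finite, *memoryless* if its stage game never changes, and *budget-balanced* if $\sum_v\tau^v=0$ always. Sequential protocols are covered through their normal form. In particular, the game of Scheid et al. (2025) has all three properties once payments are restricted to a finite set.

**Plays.** After the announcement, the pair $(\theta_t,\sigma_t)$ is drawn from an arbitrary law that may depend on the past. The outcome is then drawn from the stage game. We call any such process a *play*. Correlation between $\theta_t$ and $\sigma_t$ allows for players who anticipate their rewards.

**Regret Definition.** The *swap regret* of $v$ (Blum and Mansour, 2007) is
$$R^v_{\rm swap}=\sup_{\phi:\Sigma_v\to\Sigma_v}\mathbb E\sum_{t=1}^T\Big[u_t^v\big(\phi(\sigma_t^v),\sigma_t^{-v}\big)-u_t^v(\sigma_t)\Big].$$
Restricting to constant maps gives the *external regret* $R^v_{\rm ext}$. The *welfare regret* is
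$$R^{\rm sw}=\max_{a\in\mathcal A^V}\mathbb E\sum_{t=1}^T\big[W_t(a)-W_t(A_t)\big].$$

**Challenges.** A player's regret is informative only if she has some influence on the outcome. But she can use that influence in exactly the rounds when it harms a neighbor most. There is also no fixed price to estimate.

## 4 Algorithm and Results

Let $n\ge3$. The rule $\texttt{BALLOT}(m,h)$ has parameters $m\in\{4,5,\dots\}\cup\{\infty\}$ and $h\ge0$.

**Plans and Proposals.** A *lottery for $v$* is a distribution on $\mathcal A^{S_v}$ whose probabilities are multiples of $1/m$, that is, an urn of $m$ ballots. If $m=\infty$, every distribution is allowed. We write $x|_w$ for the marginal of $x$ on coordinate $w$.

The *partner* of a player is her parent, and the partner of the root is one fixed child. In each round, $v$ posts a lottery $x_v$ for herself, called her *plan*. Her partner simultaneously posts a lottery $y_v$ for her, called the *proposal*.

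**Recommendations.** A fair coin makes either the players of even depth or those of odd depth the *leaders*. The others are *followers*. Recommended actions $(B^v)$ are drawn from the root down so that $B_{S_v}$ has law $x_v$ for a leader and $\tilde y_v$ for a follower. Here $\tilde y_v$ is the proposal $y_v$, adjusted to agree with the marginals of the adjacent leaders' plans (Appendix B).

Each player sees the coin and her own recommendation, and then chooses her action. A strategy consists of the lotteries she posts and this response map. She *obeys* if $A^v=B^v$.

**Payments.** Each player leaves a deposit of $2$ with her parent and recovers it if she obeys. The rule also compares $2n-1$ *pairs* of distributions:
$$(x_v,y_v)\ \text{ for each player }v,\qquad (x_v|_w,\;x_w|_w)\ \text{ for each }v\text{ and }w\in\mathrm{ch}(v).$$
The two sides of a pair belong to two adjacent players. Fix a third player, adjacent to one of them, as the pair's *recipient*. For each pair $(p,q)$, both owners pay the recipient the fee $\frac d4\Psi_h(p-q)$, where
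$$\Psi_h(z)=\sum_b\psi_h(z_b),\qquad \psi_h(s)=\max_{|\kappa|\le1}\Big(\kappa s-\frac{h\kappa^2}{2}\Big).$$
For $h>0$, $\psi_h$ is the Huber function, with second derivative $1/h$ on $(-h,h)$ and $0$ outside. For $h=0$ it is $|s|$, and we put $\psi_0'=\operatorname{sign}$. The root leaves her deposit with the recipient of her pair $(x_v,y_v)$.

The rule is memoryless and budget-balanced, and it is finite when $m<\infty$. Money moves at most two edges, and each fee is at most $d/2$.

**Decomposing the Welfare Loss.** Fix a round and a strategy profile. Let $\delta_v$ be the probability that $v$ disobeys. Suppose that $v$ leads and obeys, and that $B_{S_v}=b$. Let $\vartheta^v(b)$ be her reward in that case plus the deposits forfeited by her children.

For a joint action $a$, let $e_a$ be the point mass at $a$, restricted to whichever coordinates are in use. Define
$$\Gamma_v(a)=\frac12\langle\vartheta^v,e_a-x_v\rangle-\frac d4\sum_{(p,q)}\langle\nabla\Psi_h(p-q),e_a-p\rangle .$$
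The sum runs over the pairs in which $v$ owns a side, and $p$ denotes her side. This is her linearized gain from moving all her lotteries toward $a$.

**Lemma 1.** *For all rewards, all strategy profiles and all $a\in\mathcal A^V$,*
$$W(a)-\mathbb E\,W(A)\le2\sum_v\Gamma_v(a)+8\sum_v\delta_v+\frac{ndNh}{4}.$$

Swap regret controls the right-hand side through one simple deviation: obey, and replace one random ballot in each urn by $a$.

**Theorem 2.** *Let $n\ge3$, $4\le m<\infty$ and $h=\sqrt{8/(mN)}$. Every play of $\texttt{BALLOT}(m,h)$ satisfies*
$$R^{\rm sw}\le2m\sum_vR^v_{\rm swap}+ndT\sqrt{2N/m}.$$
*In particular, let $r\in(0,1]$ and $m=\max\{4,\lceil(d^2N/r^2)^{1/3}\rceil\}$. If $R^v_{\rm swap}\le rT$ for all $v$, then*
$$R^{\rm sw}\le4\,nT\,(d^2N\,r)^{1/3}.$$

Depth plays no role, and no player waits for another. The next result shows that the cube root cannot be avoided.

**Theorem 3.** *Fix any tree with $n\ge2$ and any finite rule, possibly with memory and without budget balance. For every $r\in(0,1]$ and every $T$, there is a play with $R^v_{\rm swap}\le rT$ for all $v$ and*
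$$R^{\rm sw}\ge\frac{n-1}{16d}\,T\,r^{1/3}.$$

For fixed $K$ and $d$, the best guarantee of a finite rule is therefore $\Theta(nTr^{1/3})$ on every tree with at least three players.

**Players' Policies.** Particular learners can do better than this worst case. The policy $\texttt{EW}$ (Appendix B) always obeys, and updates each lottery by exponential weights on the player's own utility. After a round it uses the lotteries in her pairs, her children's recommendations and actions, and one reward $X_t^v\in[0,1]$ with conditional mean $\theta_t^v(A_{S_v})$.

**Theorem 4.** *Let $n\ge3$ and consider $\texttt{BALLOT}(\infty,0)$ with arbitrary, possibly adaptive, rewards. Whatever the others do, a player who runs $\texttt{EW}$ has*
$$R^v_{\rm ext}\le6d^2\sqrt{NT\log N}.$$
*If all but $f$ players run $\texttt{EW}$, then*
$$R^{\rm sw}\le16\,nd\sqrt{NT\log N}+6d^2fT.$$

The order $\sqrt T$ is unavoidable already for a single bandit (Auer et al., 2002). The individual benchmark here is the best fixed strategy in our rule. It differs from the optimal-contract benchmark of Scheid et al. (2025).

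## 5 Final Remarks and Conclusion

**Why Swap Regret?** Theorem 4 uses the way $\texttt{EW}$ updates, and does not follow from its external regret bound. That bound alone is not enough under any finite rule.

**Theorem 5.** *Fix any tree with $n\ge2$ and any finite rule, possibly with memory and without budget balance. For every $T$, there is a play with $R^v_{\rm ext}\le0$ for all $v$ and $R^{\rm sw}\ge(n-1)T/(3d)$.*

**Why a Third Player?** Our fees go to someone who cannot affect them. A principal and an agent alone have no such person, and no other memoryless design can replace her.

**Theorem 6.** *Let $n=2$. For every finite, memoryless, budget-balanced rule and every $T$, there is a play with zero swap regret for both players and $R^{\rm sw}\ge T/1600$.*

Thus Coase's bilateral problem becomes easier when it is placed inside a larger hierarchy.

**Why Compulsory Fees?** Call a rule *voluntary* if, in each round, every player has an exit strategy under which she plays action $0$ and her net receipt is nonnegative, whatever the others do. The game of Scheid et al. (2025) is voluntary. Akerlof's (1970) lemons argument rules out such rules in our setting.

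**Proposition 7.** *Fix any tree with $n\ge2$ and any finite, voluntary, budget-balanced rule. For every $T$, there is a play with zero swap regret for all players and $R^{\rm sw}\ge(n-1)T/(6d)$.*

**Oblivious Rewards.** For a memoryless rule, all our lower-bound plays are i.i.d. with finite support. One can instead list the support points in advance, in proportion to their probabilities. This gives deterministic sequences of rewards and strategies, and changes each regret by at most a constant depending on the rule.

**Conclusion.** Transfers can turn individual hindsight guarantees into a collective one without any stationarity. For finite rules, swap regret suffices, external regret does not, and the conversion follows a cube-root law. We have not determined the sharp dependence on $K$ and $d$. Our results also do not address players who accept large regret in order to manipulate their neighbors' learning, beyond the $fT$ term in Theorem 4.

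## A Extended Related Works

Charging players for disagreement goes back to Groves and Ledyard (1977) and Varian (1994), and the use of a third party to absorb payments to Holmström (1982). Total-variation penalties give robustness to faulty nodes in cooperative consensus (Ben-Ameur et al., 2016). Deviations that interpolate toward a fixed point appear in Cai et al. (2024).

The time average of a play with zero swap regret is a Bayes correlated equilibrium (Bergemann and Morris, 2016). Certifying guarantees over such equilibria by small deviations is central to informationally robust mechanism design (Brooks and Du, 2024). Reading dual multipliers as Markov chains, and averaging over their stationary laws, comes from Hart and Schmeidler (1989) and Myerson (1997). We add the coupling of two plays in Lemma 9, the quantitative bound of Lemma 10, and the time-reversal argument for Theorem 6.

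## B Detailed Explanations on the Algorithms

**Drawing the Recommendations.** For a follower $v$, the target marginal is $x_w|_w$ at each child $w$, and $x_{\mathrm{pa}(v)}|_v$ at her own coordinate. The root's own coordinate is left unchanged.

Draw $b\sim y_v$. Pass each coordinate through a maximal coupling between its law and its target, so that it changes with probability equal to their total variation distance. The law of the result is $\tilde y_v$. By a union bound, $\|\tilde y_v-y_v\|_1$ is at most the sum of the $\ell_1$ distances between the marginals of $y_v$ and their targets. The triangle inequality through the marginals of $x_v$ then gives
$$\|\tilde y_v-x_v\|_1\le(d+1)\|x_v-y_v\|_1+\sum_{\text{pairs of edges at }v}\|p-q\|_1. \tag{1}$$

Every edge joins a leader to a follower, so their local laws agree on the shared coordinate. Draw the root's scope from its local law. Then, going down the tree, draw each player's children from her local law conditioned on her own recommendation. By induction, every scope has its prescribed law.

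**The Policy $\texttt{EW}$.** Each lottery $z$ owned by $v$ starts uniform and is updated by
$$z_{t+1}(b)\propto z_t(b)e^{-\eta\ell_t(b)},\qquad \eta=\sqrt{\frac{\log N}{4d^2NT}},\qquad \ell_t=\frac{d^2}{2}+G_t+\hat\ell_t .$$
Here $G_t$ is the subgradient of her fees with respect to $z$, computed with $\psi_0'=\operatorname{sign}$. For a proposal, $\hat\ell_t=0$. For her plan,
$$\hat\ell_t(b)=\frac{\mathbf 1\{v\text{ leads},\,B_{S_v}=b\}}{x_v(b)}\Big(2d-X_t^v-2\,\#\{\text{disobeying children}\}\Big).$$

## C Proofs

### C.1 Upper bounds

**Lemma 8.** *Fix the other players' strategies. Switching to obedience, with her lotteries unchanged, raises the utility of $v$ by at least $\delta_v$. When she obeys, her utility is*
$$\frac12\langle\vartheta^v,x_v\rangle-\frac d4\sum_{(p,q)}\Psi_h(p-q)+C^v,$$
*where the sum is over her pairs and $C^v$ does not depend on her lotteries.*

*Proof.* Whenever she would have disobeyed, obeying saves $2$ and loses at most $1$ in reward. No other action changes.

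With probability $1/2$ she leads, and her scope has law $x_v$. This gives the first term. Otherwise her scope has law $\tilde y_v$, which is determined by her neighbors' lotteries. The fees she receives come from pairs in which she owns neither side. Finally, the law of the root's recommendation depends only on the root and the root's partner, and neither holds the root's deposit. ∎

**Proof of Lemma 1.** Write $\Delta=\sum_{\text{pairs}}\|p-q\|_1$ and $P=\sum_v\langle\theta^v,x_v\rangle$.

*Realized welfare.* Since $\theta^v$ takes values in $[0,1]$,
$$\mathbb E\,\theta^v(B_{S_v})=\tfrac12\langle\theta^v,x_v+\tilde y_v\rangle\ge\langle\theta^v,x_v\rangle-\tfrac14\|\tilde y_v-x_v\|_1 .$$
Sum over $v$ and use (1). Each edge is counted twice, and both $(d+1)/4$ and $2/4$ are at most $d/2$. A disobeying player affects at most two rewards. Hence
$$\mathbb E\,W(A)\ge P-\frac d2\Delta-2\sum_v\delta_v. \tag{2}$$

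*Reward terms.* If $k(b)$ children disobey when $v$ leads and $b$ is recommended, then
$$\theta^v(b)\le\vartheta^v(b)\le\theta^v(b)+3k(b).$$
Given that his parent leads, $w$ disobeys with probability at most $2\delta_w$. Therefore
$$\sum_v\langle\vartheta^v,e_a-x_v\rangle\ge W(a)-P-6\sum_v\delta_v. \tag{3}$$

*Fee terms.* The map $\nabla\Psi_h$ is odd, and $s\psi_h'(s)\ge|s|-h/4$. The two owners of a pair thus contribute
$$-\langle\nabla\Psi_h(p-q),e_a-p\rangle-\langle\nabla\Psi_h(q-p),e_a-q\rangle=\langle\nabla\Psi_h(p-q),p-q\rangle\ge\|p-q\|_1-\frac{Nh}4 .$$
There are fewer than $2n$ pairs. With (3), this gives
$$2\sum_v\Gamma_v(a)\ge W(a)-P-6\sum_v\delta_v+\frac d2\Delta-\frac{ndNh}4 .$$
Adding (2) proves the lemma. ∎

**Proof of Theorem 2.** Fix $a$. Let $v$ switch to obedience and replace a uniformly random ballot in each of her urns by the restriction of $a$.

Her side $p$ of any pair moves by a vector with mean $(e_a-p)/m$ and squared Euclidean norm at most $2/m^2$. The gradient of $\Psi_h$ is $1/h$-Lipschitz. If she belongs to $k_v$ pairs, Lemma 8 shows that her expected gain is at least
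$$\delta_v+\frac{\Gamma_v(a)}m-\frac{dk_v}{4hm^2}.$$
Multiply by $2m\ge8$ and sum over $v$, using $\sum_vk_v\le4n$. Lemma 1 yields
$$W(a)-\mathbb E\,W(A)\le2m\sum_v(\text{gain of }v)+nd\Big(\frac{Nh}4+\frac2{mh}\Big).$$
The last bracket equals $\sqrt{2N/m}$. The deviation is a fixed mixture of maps $\Sigma_v\to\Sigma_v$, so its expected total gain is at most $R^v_{\rm swap}$. Summing over rounds proves the first claim.

For the second, put $X=(d^2Nr)^{1/3}$. If $X\ge1/4$, it follows from $R^{\rm sw}\le nT$. Otherwise $r\le X/4$ and $m=\lceil X/r\rceil$, so
$$2mr+d\sqrt{2N/m}\le\tfrac52X+\sqrt2X\le4X.\qquad∎$$

**Proof of Theorem 4.** A lottery enters at most $d+1$ pairs, so $\|G_t\|_\infty\le d(d+1)/4\le d^2/2$. Also $\hat\ell_t\ge0$, and hence $\ell_t\ge0$.

Condition on the past and on $(\theta_t,\sigma_t)$. For a plan,
$$\mathbb E\,\hat\ell_t=d-\tfrac12\vartheta_t^v,\qquad \mathbb E\sum_bz_t(b)\hat\ell_t(b)^2\le2d^2N .$$
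Since $d^2\le2N$, every lottery satisfies $\mathbb E\sum_bz_t(b)\ell_t(b)^2\le2d^4+4d^2N\le8d^2N$.

For nonnegative losses on at most $N$ arms and any distribution $z^*$, exponential weights satisfy the standard inequality
$$\sum_t\langle\ell_t,z_t-z^*\rangle\le\frac{\log N}\eta+\frac\eta2\sum_t\sum_bz_t(b)\ell_t(b)^2 .$$
The expectation of the right-hand side is at most $\rho:=4d\sqrt{NT\log N}$.

By Lemma 8, obedience is optimal and an obedient player's utility is concave in her lotteries. The vectors $-\mathbb E\,\ell_t$ form a supergradient, up to constants that vanish against differences of distributions. She owns at most $d+1$ lotteries, so $R^v_{\rm ext}\le(d+1)\rho$. This gives the first claim.

For a player running $\texttt{EW}$, $\Gamma_v(a)$ is the sum of $\langle\mathbb E\,\ell_t,z_t-e_a\rangle$ over her lotteries, and $\delta_v=0$. There are $2n$ lotteries in all, so these players contribute at most $4n\rho$ to Lemma 1 summed over rounds.

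Any other player belongs to at most $2d+1$ pairs and has $0\le\vartheta^v\le2d$. Thus $\Gamma_v(a)\le d+d(2d+1)/2\le2d^2$. She contributes at most $4d^2+8\le6d^2$ per round. ∎

### C.2 Lower bounds for all finite rules

The tree has maximum degree at most $d$, so its edges can be properly colored with $d$ colors. Fix a matching $\mathcal M$ with $|\mathcal M|\ge(n-1)/d$.

For a matched edge with child $w$, give each endpoint $v$ the reward
$$\theta^v(a)=\tfrac12+\beta_v\big(\mathbf 1\{a_w=1\}-\tfrac12\big),\qquad\beta_v\in[-1,1].$$
We call $\beta_v$ her *slope*. Unmatched players have reward $0$.

In a given stage game, put $g_v(\sigma)=\mathbb P_\sigma(A^w=1)$ for both endpoints, and $g_v=0$ for unmatched players. Let $\bar\tau_v(\sigma)$ be the expected receipt of $v$. For $c\in\{0,1\}$, the *loss against $c$* is the welfare of everyone playing $c$ minus the expected welfare. It equals $\sum_{v\text{ matched}}\beta_v(c-g_v)$.

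Let $\Phi_v$ be a set of maps $\Sigma_v\to\Sigma_v$. Nonnegative numbers $\lambda^c_{v,\phi}$ define Markov generators acting on coordinate $v$:
$$L_v^cF(\sigma)=\sum_{\phi\in\Phi_v}\lambda^c_{v,\phi}\big[F(\phi(\sigma^v),\sigma^{-v})-F(\sigma)\big],\qquad\Lambda_v=\sum_{c,\phi}\lambda^c_{v,\phi}.$$

**Lemma 9.** *Fix a finite stage game, $r\ge0$ and a nonempty $I\subseteq\{0,1\}$. There are one law $\nu$ on profiles, slopes $\beta^c(\sigma)$ for $c\in I$, and multipliers $\lambda\ge0$ with the following properties.*

1. *For each $c\in I$, if $\sigma\sim\nu$ and the slopes are $\beta^c(\sigma)$, then no player $v$ gains more than $r$ in expectation from a map in $\Phi_v$.*
2. *The sum over $c\in I$ of the corresponding expected losses against $c$ equals*
$$\mathrm{Val}=r\sum_v\Lambda_v+\max_\sigma\sum_{c\in I}\Big[\sum_{v\text{ matched}}|c-g_v-L_v^cg_v|-\sum_vL_v^c\bar\tau_v\Big](\sigma). \tag{4}$$

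*Proof.* Use the variables $\nu(\sigma)$ and $\gamma_v^c(\sigma)=\nu(\sigma)\beta_v^c(\sigma)$. They range over the polytope on which $\nu$ is a distribution and $|\gamma_v^c|\le\nu$. The summed loss and the constraints in item 1 are linear in these variables. The constraints are feasible: take $\gamma=0$ and a mixed Nash equilibrium for constant rewards.

Maximize the summed loss, and let $\lambda$ be optimal multipliers for item 1. By linear programming duality, the optimum equals the maximum over the polytope of
$$r\sum_v\Lambda_v+\sum_\sigma\sum_{c\in I}\Big[\sum_{v\text{ matched}}\gamma_v^c\,(c-g_v-L_v^cg_v)-\nu\sum_vL_v^c\bar\tau_v\Big](\sigma).$$
Maximizing over $\gamma$ and then over $\nu$ gives (4). ∎

**Two Indistinguishable Plays.** Take $I=\{0,1\}$ and apply Lemma 9 in each round to the announced stage game. In play $c$, draw $\sigma_t\sim\nu$ and use the slopes $\beta^c(\sigma_t)$. Both plays have regret at most $rT$ against each $\Phi_v$.

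They use the same $\nu$, and the rule does not see rewards. The sequence of stage games therefore has the same law in both. Consequently, if $\mathrm{Val}\ge\alpha$ for every stage game, one of the two plays has
$$R^{\rm sw}\ge\alpha T/2. \tag{5}$$

**Removing the Payments.** Let $\pi_v$ be a stationary law of $L_v^0+L_v^1$, and let $\pi=\bigotimes_v\pi_v$. Then $\mathbb E_\pi(L_v^0+L_v^1)\bar\tau_v=0$. Bounding the maximum in (4) by the mean under $\pi$ gives
$$\mathrm{Val}\ge r\sum_v\Lambda_v+\sum_{v\text{ matched}}\varepsilon_v,\qquad\varepsilon_v:=\sum_c\mathbb E_\pi|c-g_v-L_v^cg_v|. \tag{6}$$

Fix a matched edge $\{v,w\}$, in either order. Write $g=g_v=g_w$ and $\varphi(\sigma^v)=\mathbb E_\pi[g\mid\sigma^v]-\frac12$. Stationarity in coordinate $w$ gives
$$\mathbb E_\pi\Big[\sum_c(c-g-L_w^cg)\,\Big|\,\sigma^v\Big]=-2\varphi .$$
Moreover, $L_v^c$ commutes with averaging over the other coordinates. Jensen's inequality now yields
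$$2\,\mathbb E|\varphi|\le\varepsilon_w,\qquad\sum_c\mathbb E\big|c-\tfrac12-\varphi-L_v^c\varphi\big|\le\varepsilon_v. \tag{7}$$

If the errors are small, $\varphi$ must stay near zero while the two generators push it at speeds close to $\pm\frac12$. The next lemma shows that this requires very frequent jumps.

**Lemma 10.** *Let $L^0,L^1$ be Markov generators on a finite set. Suppose that $L=L^0+L^1$ has total jump rate at most $\Lambda$ from each state, and take expectations under a stationary law of $L$. If $0<\varepsilon\le1/8$ and*
$$\mathbb E|\varphi|\le\frac\varepsilon2,\qquad\mathbb E\Big[\big|L^1\varphi-\tfrac12\big|+\big|L^0\varphi+\tfrac12\big|\Big]\le\varepsilon,$$
*then $\Lambda\ge1/(32\varepsilon^2)$.*

*Proof.* Let $F=\psi_{4\varepsilon}$ and $D(x,z)=F(x+z)-F(x)-F'(x)z\ge0$. If $|x|\le2\varepsilon$, then $F''=1/(4\varepsilon)$ on $(x-2\varepsilon,x+2\varepsilon)$. Comparing second derivatives in $z$, and then taking $|\kappa|=8\varepsilon$ in the definition of $\psi_{2\varepsilon}$, we get
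$$D(x,z)\ge\tfrac12\psi_{2\varepsilon}(z)\ge4\varepsilon|z|-32\varepsilon^3. \tag{8}$$

Let $q(s,s')$ be the jump rates of $L$, and write $z_{ss'}=\varphi(s')-\varphi(s)$. Stationarity gives $\mathbb E\,L(F\circ\varphi)=0$. Since $|F'|\le1$,
$$\mathbb E\sum_{s'}q(s,s')D(\varphi(s),z_{ss'})=-\mathbb E\big[F'(\varphi)L\varphi\big]\le\mathbb E|L\varphi|\le\varepsilon. \tag{9}$$

At every state, $\sum_{s'}q(s,s')|z_{ss'}|\ge|L^0\varphi|+|L^1\varphi|$. Markov's inequality gives $\mathbb P(|\varphi|\le2\varepsilon)\ge3/4$. By the second hypothesis,
$$\mathbb E\Big[\mathbf 1\{|\varphi|\le2\varepsilon\}\sum_{s'}q(s,s')|z_{ss'}|\Big]\ge\frac34-\varepsilon\ge\frac12 .$$
With (8) and (9), this gives $\varepsilon\ge2\varepsilon-32\varepsilon^3\Lambda$. ∎

**Proof of Theorem 3.** Let $\Phi_v$ contain all maps, and put $\varepsilon=r^{1/3}/8$. Consider a matched edge $\{v,w\}$.

If $\varepsilon_v+\varepsilon_w\le\varepsilon$, then (7) and the triangle inequality give the hypotheses of Lemma 10. In that case $r\Lambda_v\ge r/(32\varepsilon^2)=2r^{1/3}$. So in all cases
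$$\varepsilon_v+\varepsilon_w+r\Lambda_v\ge r^{1/3}/8 .$$
By (6), $\mathrm{Val}\ge|\mathcal M|r^{1/3}/8$, and (5) concludes. ∎

**Proof of Theorem 5.** Let $\Phi_v$ contain the constant maps, and take $r=0$. Then $L_v^c\varphi=\lambda^c(\mathbb E_{\mu^c}\varphi-\varphi)$ for some rate $\lambda^c\ge0$ and some law $\mu^c$ on $\Sigma_v$.

Choose $\pi_v=\omega^0\mu^0+\omega^1\mu^1$, with weights proportional to the rates, or arbitrary weights if both rates vanish. This law is stationary. Since $\pi_v\ge\omega^c\mu^c$ and $\mathbb E_{\mu^c}L_v^c\varphi=0$, (7) gives
$$\varepsilon_v\ge\sum_c\omega^c\big|c-\tfrac12-\mathbb E_{\mu^c}\varphi\big|\ge\tfrac12-\mathbb E|\varphi|\ge\tfrac12-\tfrac12\varepsilon_w .$$
Exchanging $v$ and $w$ and adding yields $\varepsilon_v+\varepsilon_w\ge2/3$. Now apply (6) and (5). ∎

### C.3 Two players

**Proof of Theorem 6.** Call the players $1$ and $2$, and write $g=g_1=g_2$ and $\bar\tau=\bar\tau_1=-\bar\tau_2$. Apply Lemma 9 with all maps and $r=0$, separately for $I=\{0\}$ and $I=\{1\}$. Let $\ell$ be the larger of the two values.

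The rule is memoryless, so repeating the corresponding law gives a play with zero swap regret and $R^{\rm sw}\ge\ell T$. By (4), for each $c$ and at every profile,
$$\mathcal E^c:=\sum_{i=1,2}|c-g-L_i^cg|\le\ell+(L_1^c-L_2^c)\bar\tau. \tag{10}$$
We build a path of product laws along which the last term telescopes.

*The path.* Let $J$ be a multiple of $16$. For $1\le j\le J$, put $c_j=j\bmod2$, and let the $\xi_j$ be independent exponential variables of mean $1$. Running segment $j$ means running a player's chain $L_i^{c_j}$ for time $\xi_j$.

From fixed initial states, let player 1 run segments $1,\dots,j-1$ and then $L_1^{c_j}$ for time $s$. Independently, let player 2 run segments $J,J-1,\dots,j+1$ and then $L_2^{c_j}$ for time $s'$. Given the durations, denote expectation under their joint law by $\pi_j(s,s')$.

Since $\pi_j(\xi_j,0)=\pi_{j+1}(0,\xi_{j+1})$, the pieces $s\mapsto\pi_j(s,\xi_j-s)$, $0\le s\le\xi_j$, form a continuous path. On piece $j$, the derivative of the mean of a function $F$ is the mean of $(L_1^{c_j}-L_2^{c_j})F$. Put
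$$Z_j=\int_0^{\xi_j}\pi_j(s,\xi_j-s)\,\mathcal E^{c_j}\,ds .$$
Integrating (10) gives $\mathbb E\sum_jZ_j\le\ell J+2\|\bar\tau\|_\infty$. Hence some block of $16$ consecutive indices has a total $Z=\sum Z_j$ with
$$\mathbb EZ\le16\ell+32\|\bar\tau\|_\infty/J. \tag{11}$$

*The outcome barely moves along the block.* Let $Y$ be the mean of $g$ at the start of the block, and define
$$H_j(x)=\int_0^1\pi_j\big(ux,(1-u)x\big)\,g\;du .$$
We have $|(L_1^c-L_2^c)g|\le\mathcal E^c$. Therefore $|H_j(\xi_j)-Y|\le\min(1,Z)$ for every $j$ in the block.

*The outcome responds to every duration.* Differentiating gives
$$H_j'(x)=\int_0^1\pi_j\big(ux,(1-u)x\big)\big[uL_1^{c_j}g+(1-u)L_2^{c_j}g\big]\,du,$$
and so $\big|\xi_jH_j'(\xi_j)-\xi_j(c_j-H_j(\xi_j))\big|\le Z_j$.

The function $H_j$ is independent of $\xi_j$. Integration by parts gives $\mathbb E[\xi_jH_j'(\xi_j)]=\mathbb E[(\xi_j-1)H_j(\xi_j)]$. It follows that
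$$\big|\mathbb E[(2\xi_j-1)H_j(\xi_j)]-c_j\big|\le\mathbb EZ_j .$$
Put $U_j=(2c_j-1)(2\xi_j-1)$. Since $\mathbb E[2\xi_j-1]=1$, summing over the block yields
$$\mathbb E\sum_jU_j\big(H_j(\xi_j)-\tfrac12\big)\ge8-\mathbb EZ. \tag{12}$$

*Comparison.* The sum $\sum_jU_j$ over the block has mean $0$ and variance $64$. As $|Y-\frac12|\le\frac12$, replacing every $H_j(\xi_j)$ by $Y$ makes the left-hand side of (12) at most $4$. Since $\mathbb EU_j^2=5$, Cauchy–Schwarz bounds the effect of this replacement by $16\sqrt{5\,\mathbb EZ}$. Thus
$$4\le\mathbb EZ+16\sqrt{5\,\mathbb EZ},$$
which forces $\mathbb EZ>1/100$. Letting $J\to\infty$ in (11) gives $\ell\ge1/1600$. ∎

### C.4 Voluntary rules

**Proof of Proposition 7.** In each round, draw an independent fair bit $\zeta_w$ for every matched edge with parent $v$ and child $w$. Set
$$\theta^w(a)=1-\tfrac23\zeta_w\mathbf 1\{a_w=1\},\qquad\theta^v(a)=\zeta_w\mathbf 1\{a_w=1\},$$
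and give unmatched players reward $0$. Let the players follow a Bayes–Nash equilibrium of the announced finite stage game in which only $w$ knows $\zeta_w$. Applying a swap map gives another Bayesian strategy, so all swap regrets are zero.

Given $\zeta_w=1$, let $q_w$ be the probability that $A^w=1$, and let $p_w$ be the expected receipt of $w$. He could exit, so $p_w\ge\frac23q_w$. When $\zeta_w=0$, he can imitate the other type and earn $1+p_w$. His expected utility is therefore at least $1+q_w/3$. Every other player can secure $0$ by exiting.

By budget balance, the utilities add up to the expected welfare, which is $\sum_w(1+q_w/6)$. Hence every $q_w$ is zero, and expected welfare is $|\mathcal M|$ per round. The joint action in which everyone plays $1$ has expected welfare $7|\mathcal M|/6$. So $R^{\rm sw}\ge|\mathcal M|T/6$. ∎
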